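\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}

\title{The Cost of Silence in Coalition Learning:\\
Symmetric Teams Attain Centralized Regret without Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team must agree on which coalitions to form, yet agents that see only their own noisy payoffs reach different conclusions. We show that interchangeable agents can overcome this without sending a message. In every symmetric game with $M$ agents and $K$ tasks, agents that have only IDs and a shared random seed attain team regret $\tO(M\sqrt{NT})$, where $N$ is the number of allocations. If each task's payoff depends only on its own coalition size, the regret is $\tO(M^{3/2}\sqrt{KT})$. Up to logarithms, both rates equal the minimax regret of a coordinator that observes everything, in all of $K$, $M$ and $T$. Nothing is assumed about how strongly agents affect one another. For payoffs linear in $d$ features, the regret per agent is $\tO(d^2\sqrt T)$, independent of $K$ and polylogarithmic in $M$. We also obtain $\sqrt T$ regret, up to logarithms, with zero messages in the threshold-activated cooperative bandit of Ledford and Regli.
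\end{abstract}

\section{Introduction}

Robots lifting debris, vehicles choosing routes and radios sharing spectrum face a common problem. What one member earns depends on how many others make each choice, and this dependence must be learned on the job. Ledford and Regli~\cite{LR} isolate a sharp case, the Threshold-Activated Cooperative Multi-Armed Bandit (TAC-MAB), in which a task pays nothing until its coalition reaches an unknown size. They bound the regret of a coordinator and show experimentally that a team can manage with far fewer messages. They leave open a worst-case guarantee for a decentralized team, and the case of lossy or adversarial communication.

The obstacle is agreement. When two allocations are almost equally good, agents rank them differently, and a mixture of the two may be worthless. Earlier protocols obtain agreement by signaling through payoffs, but they assume that a channel exists: collisions reduce rewards~\cite{BP,HCT,PBJ}, or the game is interdependent~\cite{MYP}. An unknown game may have no channel. It may have one so weak that agents disagree about its existence. In a large team, one agent may also move another's payoff by only $1/M$, which makes individual signals slow.

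Threshold tasks suggest a way out. A task that needs a coalition creates the need to agree, and it also lets each member notice whether the others came. We prove a quantitative form of this observation for all symmetric games. Either half of the team can cheaply signal to the other half, or agents lose little by choosing tasks independently. In the first case we run a consensus protocol through the payoffs, with the whole team voting at once.

The resulting protocol, \textbf{Quorum}, matches the centralized minimax regret up to logarithms, both for arbitrary symmetric games and for tasks with arbitrary size-dependent payoffs (Proposition~\ref{prop:central} and Theorem~\ref{thm:main}). A variant handles linear payoffs, including routing games with exponentially many routes (Theorem~\ref{thm:linear}). Finally, we give a worst-case guarantee for TAC-MAB under its original, weaker feedback (Theorem~\ref{thm:tac}). Since no messages are sent, these guarantees survive any failure of the communication network.

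\section{Problem Formulation}

\subsection{Agents and Task Types}

There are $M\ge2$ agents, $K\ge2$ tasks and $T\ge2$ rounds, and all three numbers are known. A \emph{profile} $x\in[K]^M$ has load vector $c(x)$, where $c_k(x)=|\{j:x_j=k\}|$. We write $k^M$ for the profile $(k,\dots,k)$. The mean payoff in position $j$ is
\[
u_j(x)=u\big(x_j,c(x)\big)\in[0,1]
\]
for an unknown function $u$. We consider three classes of games.
\begin{itemize}
\item \textbf{General:} $u$ is arbitrary. Put $D=N=\binom{M+K-1}{M}$, the number of load vectors.
\item \textbf{Load-dependent:} $u(k,c)=f_k(c_k)$ for arbitrary functions $f_k$. Put $D=KM$.
\item \textbf{Linear:} $u(k,c)=\langle\theta,\phi(k,c)\rangle$ for known features $\phi(k,c)\in\mathbb R^d$.
\end{itemize}
The second class contains collision models and tasks of limited capacity. It also contains threshold tasks whose reward is split evenly, where $f_k(\ell)=p_kv_k\mathbf 1\{\ell\ge\tau_k\}/\ell$. Idling can be included as an extra task that pays zero.

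\subsection{Observations and Communication}

In round $t$ the agents' choices form a profile $x^{(t)}$. Agent $i$ receives a payoff $Y_{i,t}\in[0,1]$ whose mean, given everything up to and including these choices, is $u_i(x^{(t)})$. Payoffs within a round may be correlated, as when a coalition shares one outcome.

A \emph{centralized} team has a coordinator that sees all payoffs and selects the profile. In a \emph{silent} team, each agent knows its ID $i\in[M]$ and sees only its own actions and payoffs. Silent agents also share a random seed, fixed before deployment, which supplies fresh public draws independent of the past. They observe neither loads nor the actions of others.

\subsection{Objective and Regret}

Let $w(x)=\frac1M\sum_ju_j(x)$ be the welfare per agent. Let $\Delta(x)=\max_yw(y)-w(x)$, and let $\Delta_{\min}$ be the least positive value of $\Delta$. The team regret is
\[
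R(T)=M\,\E\sum_{t=1}^T\Delta(x^{(t)}).
\]
Throughout, $L=\lceil2\log_2(2MT)\rceil$ and $\eps_r=2^{-r}$. The notation $\tO$ hides powers of $L$ and $\log d$. All ties are broken in a fixed common order.

\section{Centralized Coordination Baseline}

We first determine what a coordinator can achieve. The strategy uses the coordinator only to replace private estimates by a common one, so that a silent team can later imitate it.

\subsection{Measurement with Random Roles}

In each round the seed supplies a uniform permutation $\pi_t$ of $[M]$ and an independent uniform agent $z_t$. Agent $i$ takes \emph{role} $\pi_t(i)$, and \emph{plays $x$} by choosing task $x_{\pi_t(i)}$.

For a nonempty set $J$ of roles, write $q=|J|/M$ and $u_J(x)=\frac1{|J|}\sum_{j\in J}u_j(x)$. A \emph{$(J,\eps)$-block}, with \emph{precision} $\eps\in(0,1]$, consists of $n=\lceil3L/(q\eps^2)\rceil$ rounds. During it, each agent's action is a function of its role and of $z_t$, fixed when the block starts. The \emph{reading} of agent $i$ is
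\[
\frac1{qn}\sum_t\mathbf 1\{\pi_t(i)\in J\}\,Y_{i,t},
\]
clipped to $[0,1]$. Its \emph{target} is the agent's mean payoff given that its role lies in $J$. If everyone plays $x$, the target is $u_J(x)$.

The variables $\mathbf 1\{\pi_t(i)\in J\}Y_{i,t}/q$ lie in $[0,1/q]$. Their conditional mean is the target, and their conditional variance is at most $1/q$. By Bernstein's inequality for martingales~\cite{Fr}, a reading misses its target by more than $\eps$ with probability at most $2\exp(-nq\eps^2/(2+2\eps/3))\le2e^{-L}$.

Call a run \emph{good} if no reading misses in this way and the public draws meet two further requirements, stated in the proofs of Lemma~\ref{lem:vote} and Theorem~\ref{thm:linear}. Each requirement arises at most $T$ times and fails each time with conditional probability at most $2^{-L}$. A run is therefore bad with probability at most $2MTe^{-L}+2T2^{-L}\le1/(MT)$, which adds at most $1$ to the regret. We analyze good runs from now on. On other runs, an agent whose instructions are undefined acts arbitrarily.

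Our regret bounds follow from bounds on $S=\sum_t\Delta(x^{(t)})^2$. If every round belongs to a block, and every block of precision $\eps$ uses only profiles with $\Delta\le A\eps$, then
\begin{equation}\label{eq:account}
S\le4A^2L\sum_{\text{blocks}}\frac1q,
\qquad
\sum_t\Delta(x^{(t)})\le\min\Big\{\sqrt{TS},\ \frac S{\Delta_{\min}}\Big\}.
\end{equation}
Phase $r$ of each algorithm below takes at least $4^r$ rounds to complete. Hence every phase that begins has $r+2\le L$.

\subsection{A Constructive Centralized Strategy}

We split the welfare into \emph{cells}. In the general class there is one cell per load vector. Its value is $w$, and it is measured with $J=[M]$. In the load-dependent class, cell $(k,\ell)$ has value $f_k(\ell)$ and occurs in $x$ if $c_k(x)=\ell\ge1$. It is measured with $J=\{j:x_j=k\}$. In both classes there are $D$ cells, their values of $1/q$ sum to at most $DL$, and $w(x)$ is a known convex combination of the values of the cells occurring in $x$. Algorithm~\ref{alg:elim} applies successive elimination~\cite{EMM} to these cells.

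\begin{algorithm}[ht]
\caption{Eliminate}\label{alg:elim}
\begin{algorithmic}[1]
\STATE Mark all profiles active
\FOR{$r=1,2,\dots$}
\FOR{each cell that occurs in an active profile}
\STATE Play the first such profile for one $(J,\eps_r)$-block
\STATE \textbf{Share:} adopt a common estimate within $2\eps_r$ of the cell's value
\ENDFOR
\STATE Compute $\tilde w$ on the active profiles; keep those within $4\eps_r$ of its maximum
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Centralized Minimax Regret]\label{prop:central}
On a good run, phase $r$ of Eliminate uses only profiles with $\Delta\le16\eps_r$. In the general and load-dependent classes, the centralized minimax regret is $\widetilde\Theta(M\min\{T,\sqrt{DT}\})$.
\end{proposition}

\begin{proof}
\emph{(i) Upper bound.} In phase $r$ we have $|\tilde w-w|\le2\eps_r$ on active profiles. So every optimal profile survives, and every survivor has $\Delta\le8\eps_r=16\eps_{r+1}$. The claim for phase $1$ is trivial. A coordinator implements Share by announcing the reading of agent $1$, and \eqref{eq:account} gives $S=\tO(D)$.

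\emph{(ii) Lower bound.} Every algorithm for $n\ge2$ Bernoulli arms has regret $\Omega(\min\{T,\sqrt{nT}\})$ on some instance~\cite{ACFS}. In the general class, attach an arm to each load vector and pay its outcome to every agent. This is an $N$-armed bandit with rewards scaled by $M$.

In the load-dependent class, attach an arm to each $(k,\ell)$ with $\ell>M/2$. If that arm's outcome is $X$, pay $MX/(2\ell)$ to each member of the coalition. All smaller coalitions receive zero. A profile pulls at most one arm, and one that pulls none yields no reward and no information. This is a bandit with $K\lceil M/2\rceil$ arms and rewards scaled by $M/2$.
\end{proof}

\section{Decentralized Coordination}

A silent team lacks only the Share step. We show how to implement it when payoffs carry a signal, and why it is unnecessary when they do not.

\subsection{Voting through Payoffs}

A \emph{channel} is a triple $e=(x,y,J)$ of two profiles and a nonempty set of roles on which they coincide. Its \emph{signal} is $\delta(e)=u_J(y)-u_J(x)$. To \emph{calibrate} $e$ at precision $\eps$, the team plays $x$ for one $(J,\eps)$-block and $y$ for another. Agent $i$ stores its two readings $\alpha_i$ and $\beta_i$.

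\paragraph{Vote.}
Each agent starts with a bit. The following iteration is performed $L$ times.
\begin{enumerate}
\item Run two $(J,\eps)$-blocks, numbered $0$ and $1$. Agents with bit $0$ play $x$ and agents with bit $1$ play $y$, with one exception: in each round of block $b$, agent $z_t$ acts as if its bit were $b$.
\item Agent $i$ keeps the reading $\gamma_i$ from the block numbered by its own bit.
\item Draw a public $\omega$ uniformly from $\{1/3,2/3\}$. The new bit of agent $i$ is $1$ exactly when $(\gamma_i-\alpha_i)/(\beta_i-\alpha_i)>\omega$.
\end{enumerate}
The random threshold follows Rabin's common-coin agreement~\cite{Ra}. The exception in step 1 is needed because an agent with a role in $J$ hears only the other agents' bits. It ensures that all agents estimate the same number, however irregular the game is.

\begin{lemma}[Consensus]\label{lem:vote}
Suppose $|\delta(e)|>12\eps$. On a good run, Vote leaves all agents with the same bit, and some agent started with that bit.
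\end{lemma}

\begin{proof}
For $0\le s\le M-1$, let $H(s)$ be the mean payoff of a uniform role in $J$ when a uniform $s$-subset of the other roles follows $y$ and the rest follow $x$. Suppose that $m$ agents hold bit $1$.

Take an agent with bit $1$ in block $1$. The number of others playing $y$ is $m-1$ if $z_t$ holds bit $1$, and $m$ otherwise. The same is true for an agent with bit $0$ in block $0$. So every $\gamma_i$ has the target
\[
G(m)=\frac mM\,H(m-1)+\Big(1-\frac mM\Big)H(m),
\]
where terms with coefficient zero are omitted. Note that $G(0)=u_J(x)$ and $G(M)=u_J(y)$.

Assume $\delta(e)>0$; the other case is symmetric. Then $\beta_i>\alpha_i$, so the new bit is $1$ exactly when $\gamma_i-(1-\omega)\alpha_i-\omega\beta_i>0$. This expression is within $2\eps$ of
\[
Z=G(m)-G(0)-\omega\,\delta(e).
\]
The two possible values of $Z$ differ by $\delta(e)/3$. Thus $|Z|\ge\delta(e)/6>2\eps$ with conditional probability at least $1/2$, and then all new bits are equal. We require of a good run that this happens in at least one of the $L$ iterations. Finally, $Z\le-\delta(e)/3$ if $m=0$ and $Z\ge\delta(e)/3$ if $m=M$, so a unanimous bit never changes.
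\end{proof}

\paragraph{Agree.}
Suppose each agent holds a number $a_i\in[-1,1]$. Start from the interval $[-1,1]$, vote on whether $a_i$ is at least the midpoint, and keep the winning half. Some agent voted for that half, so the interval always meets $[\min_ia_i,\max_ia_i]$. The procedure $\mathrm{Agree}_r$ returns the left endpoint after $r+1$ votes, which take $O(L^2)$ blocks. If all inputs are within $\eta$ of some number, the common output is within $\eta+\eps_r$ of it. In particular, $\mathrm{Agree}_r$ implements Share. Its votes run at the channel's own precision, even when $\eps_r$ is much smaller.

\paragraph{Test.}
Agents must also agree on whether a channel works, although they may disagree on whether it is worth trying. In $\mathrm{Test}(e,\eps)$ each agent has a private \emph{grade} in $\{0,1,2,3\}$ and a private \emph{default} task. Agents of grade $0$ choose their default throughout and output $0$. The others calibrate $e$ and run Vote, with two changes:
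\begin{itemize}
\item An agent starts with bit $1$ exactly when it has grade $3$ and $|\beta_i-\alpha_i|>18\eps$.
\item An agent updates its bit only when it has grade at least $2$ and $|\beta_i-\alpha_i|>14\eps$.
\end{itemize}
The channel is \emph{certified} if the final bit is $1$. We call the grades \emph{consistent} if two conditions hold. If some agent has grade $3$, all have grade at least $2$. If some agent has grade at least $2$, all have grade at least $1$ and use the same $(e,\eps)$.

\begin{lemma}[Certification]\label{lem:test}
On a good run with consistent grades, all agents finish Test with the same bit. If $e$ is certified, then all agents have calibrated it and $|\delta(e)|>16\eps$. If all grades are $3$ and $|\delta(e)|>20\eps$, then $e$ is certified.
\end{lemma}

\begin{proof}
Suppose some agent starts with $1$. Then all grades are at least $2$, so each $\beta_i-\alpha_i$ is within $2\eps$ of $\delta(e)$. Hence $|\delta(e)|>16\eps$, every agent updates, and Lemma~\ref{lem:vote} applies.

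Suppose instead that all start with $0$. If any agent updates, then everyone takes part and $|\delta(e)|>12\eps$. The case $m=0$ of the preceding proof shows that this agent keeps bit $0$. So all bits remain $0$.

Under the hypothesis of the last claim, all agents start with $1$ and keep it.
\end{proof}

\subsection{When Agreement Is Unnecessary}

Let $\nu_k=w(k^M)$ be the payoff when the whole team chooses task $k$. Define
\[
\nu^\star=\max_k\nu_k,\qquad g_k=\nu^\star-\nu_k,\qquad g(x)=\frac1M\sum_jg_{x_j}.
\]
Agents can keep $g(x)$ small without coordinating, because it is a sum of individual terms. We show that $g$ controls $\Delta$ unless one of a specific family of channels has a large signal.

Let $x$ be sorted in nondecreasing order and let $h=\lfloor M/2\rfloor$. Form $x^-$ by overwriting the last $h$ entries of $x$ with its first $h$ entries. Form $x^+$ by overwriting the first $h$ entries with the last $h$. Then
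\begin{equation}\label{eq:mart}
g(x^-)+g(x^+)=2g(x).
\end{equation}
The four \emph{halving channels at $x$} are $(x,x^-,J)$, with $J$ the first $h$ or the first $M-h$ roles, and $(x,x^+,J)$, with $J$ the last $h$ or the last $M-h$ roles. For even $M$ they coincide in pairs, and we count them with multiplicity. Each has $q\ge1/3$, so a constant fraction of the team listens in every round.

Given a parameter $\Lambda$, write $\sigma_r(x)=\eps_r+g(x)/\Lambda$.

\begin{lemma}[Weak Channels Permit Independent Play]\label{lem:halve}
Suppose $\Lambda\ge2aL$, and $|\delta(e)|\le a\,\sigma_r(x)$ for every sorted $x$ and every halving channel $e$ at $x$. Then every profile satisfies
\begin{equation}\label{eq:indep}
\Delta(x)\le\Lambda\eps_r+\tfrac32\,g(x).
\end{equation}
\end{lemma}

\begin{proof}
Roles with the same task in the same profile have the same mean payoff. Therefore $Mw(x^-)=\sum_{j\le h}u_j(x^-)+\sum_{j\le M-h}u_j(x^-)$, and likewise for $x^+$. The four sets $J$ cover each role twice, so
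\begin{equation}\label{eq:defect}
\frac{w(x^-)+w(x^+)}2-w(x)=\sum_e\frac{q_e}2\,\delta(e),
\qquad\sum_e\frac{q_e}2=1,
\end{equation}
where the sums run over the halving channels at $x$.

Fix a sorted $x$ and put $X_0=x$. Let $X_{n+1}$ be the sorted version of $X_n^-$ or $X_n^+$, chosen by a fair coin. By \eqref{eq:mart}, $\E\,g(X_n)=g(x)$. Also $g(X_n)\le Mg(x)$, since $X_n$ uses only tasks that occur in $x$.

Represent $x$ by its quantile function $Q(s)=x_{\lceil Ms\rceil}$ on $(0,1]$. For either parity of $M$, the quantile functions of $x^-$ and $x^+$ are $Q(s/2)$ and $Q((1+s)/2)$. Thus $X_n$ corresponds to the restriction of $Q$ to a uniform dyadic interval of length $2^{-n}$. As $Q$ has fewer than $M$ jumps, $X_n$ is nonconstant with probability at most $M2^{-n}$.

The left side of \eqref{eq:defect} vanishes at constant profiles. It follows that
\[
|\E\,w(X_{n+1})-\E\,w(X_n)|
\le a\,\E\big[\sigma_r(X_n)\mathbf 1\{X_n\text{ nonconstant}\}\big]
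\le a\,\sigma_r(x)\min\{1,M^22^{-n}\}.
\]
The minima sum to at most $\lceil2\log_2M\rceil+2\le L$. On constant profiles $w=\nu^\star-g$, so $\E\,w(X_n)\to\nu^\star-g(x)$. Consequently
\[
|w(x)-\nu^\star+g(x)|\le aL\,\sigma_r(x)\le\tfrac12\big(\Lambda\eps_r+g(x)\big).
\]
This holds for all profiles, since sorting changes neither $w$ nor $g$. It gives $\max_yw(y)\le\nu^\star+\Lambda\eps_r/2$ and $w(x)\ge\nu^\star-\frac32g(x)-\Lambda\eps_r/2$, which proves \eqref{eq:indep}.
\end{proof}

The tolerance $\sigma_r(x)$ grows with $g(x)$. Expensive profiles therefore need only coarse measurements, which keeps the hypothesis affordable to check.

\subsection{The Quorum Protocol}

In this subsection $\Lambda=4000L$. Each agent keeps private estimates $\hat\nu_k$ and $\hat g_k=\max_j\hat\nu_j-\hat\nu_k$. Its default is a task with $\hat g_k=0$.

\paragraph{Probes.}
The protocol tests a fixed list of channels, called \emph{probes}. The \emph{pure channel} of task $k$ is $(k^M,k^M,[M])$. It has signal zero and serves to measure $\nu_k$. In the general class, the probes are the pure channels and all halving channels.

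In the load-dependent class there is one probe $(k,\ell)$ for each $k\in[K]$ and $\ell\in[M]$. It has $J=[\ell]$ and $y=k^M$, while $x$ puts the roles in $J$ on task $k$ and the rest on a \emph{parking} task other than $k$. The probe $(k,M)$ is the pure channel. Agents may choose different parking tasks. This does not affect mean payoffs at task $k$, so Lemmas~\ref{lem:vote} and~\ref{lem:test} still apply. The signals $\delta(k,\ell)=\nu_k-f_k(\ell)$ determine that of every halving channel $e=(x,y,J)$:
\begin{equation}\label{eq:rebuild}
\delta(e)=\frac1{|J|}\sum_{j\in J}\Big[\delta\big(x_j,c_{x_j}(x)\big)-\delta\big(x_j,c_{x_j}(y)\big)\Big].
\end{equation}
The team keeps a common table $\tilde\delta$ of probe signals. In the load-dependent class, it extends the table to halving channels by \eqref{eq:rebuild}.

\paragraph{Grades.}
The \emph{price} $P(e)$ of a probe is $g(x)+g(y)$, minimized over the parking task if there is one. An agent computes $\hat P(e)$ in the same way from $\hat g$, and parks on its own minimizer. In phase $r$, with $B=\Lambda\eps_r$, it assigns grade $3$ if $\hat P\le2B$, grade $2$ if $2B<\hat P\le4B$, grade $1$ if $4B<\hat P\le8B$, and grade $0$ otherwise.

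\begin{algorithm}[ht]
\caption{Quorum (Agent $i$ View)}\label{alg:quorum}
\begin{algorithmic}[1]
\STATE \textbf{Init:} $\hat\nu_k\leftarrow0$ for all tasks; $\tilde\delta(e)\leftarrow0$ for all probes
\FOR{$r=1,2,\dots$}
\STATE Fix this phase's grades, parking tasks and default from $\hat g$
\FOR{each probe $e$}
\STATE Run $\mathrm{Test}(e,\eps_r)$
\STATE If $e$ is the pure channel of $k$ and has grade at least $2$, set $\hat\nu_k\leftarrow\alpha_i$
\IF{$e$ is certified}
\STATE $\tilde\delta(e)\leftarrow\mathrm{Agree}_r(\beta_i-\alpha_i)$, voting over $e$
\STATE Store $e$ as $e^\circ$, with its precision, calibration and parking task
\ENDIF
\ENDFOR
\IF{a channel $e^\circ$ has been stored in this or an earlier phase}
\STATE Recompute $\hat g$; for each $k$ set $\tilde g_k\leftarrow\mathrm{Agree}_r(\hat g_k)$, voting over $e^\circ$
\STATE Put $\tilde\sigma(x)=\eps_r+\tilde g(x)/\Lambda$
\IF{some halving channel $e=(x,y,J)$ has $|\tilde\delta(e)|\ge800\,\tilde\sigma(x)$}
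\STATE \textbf{Exit:} calibrate the first such $e$ at precision $\tilde\sigma(x)$; run Eliminate for all remaining rounds, implementing Share by Agree over $e$
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Silent Teams Attain the Centralized Rate]\label{thm:main}
For every game in the general class ($D=N$) or the load-dependent class ($D=KM$), Quorum sends no messages and satisfies
\[
R(T)\le1+O\Big(M\min\Big\{\sqrt{DTL^7},\ \frac{DL^7}{\Delta_{\min}}\Big\}\Big).
\]
In both classes, the silent and centralized minimax regrets therefore agree up to a factor $O(L^{7/2})$.
\end{theorem}

\begin{proof}
Parts (i) and (ii) show by induction that, after the tests of phase $r$, every agent has
\begin{equation}\label{eq:nu}
|\hat\nu_k-\nu_k|\le\eps_r+4g_k/\Lambda,
\qquad\text{and hence}\qquad
|\hat g_k-g_k|\le2\eps_r+4g_k/\Lambda.
\end{equation}
The second bound follows because the first places $\max_k\hat\nu_k$ within $\eps_r$ of $\nu^\star$. Both hold for $r=0$.

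\emph{(i) The grades are consistent.} Let $B=\Lambda\eps_r$. By \eqref{eq:nu} for phase $r-1$,
\[
|\hat P-P|\le8\eps_r+4P/\Lambda\le(B+P)/8.
\]
This holds for each fixed parking task, and so also for the minima. If one agent has $\hat P\le aB$ with $a\ge1$, then $P\le(8a+1)B/7$, and every agent has $\hat P\le(9a+2)B/7\le2aB$. This proves consistency. By Lemmas~\ref{lem:vote} and~\ref{lem:test}, all agents follow the same schedule and hold the same $\tilde\delta$ and $\tilde g$.

The same estimates give three more facts. If $P(e)\le B$, all grades are $3$. An agent of positive grade has $g(x)+g(y)\le10B$ under its own parking task. Every default task has $g_k\le B$.

\emph{(ii) The estimates are accurate.} For a probe $e$, let $r'\le r$ be the last phase with $P(e)\le\Lambda\eps_{r'}$. It exists because $P(e)\le2$, and it satisfies
\[
\eps_{r'}\le\eps_r+2P(e)/\Lambda.
\]
All agents gave $e$ grade $3$ in phase $r'$. If $e$ is the pure channel of $k$, every agent then measured $\nu_k$ to within $\eps_{r'}$, and any later update has finer precision. Since $P(e)=2g_k$, this proves \eqref{eq:nu}.

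If $e$ was certified in phase $r'$ or later, then $|\tilde\delta(e)-\delta(e)|\le3\eps_{r'}$. Otherwise $|\delta(e)|\le20\eps_{r'}$ by Lemma~\ref{lem:test}. Certification before phase $r'$ would require $|\delta(e)|>32\eps_{r'}$, so in this case $\tilde\delta(e)=0$. Either way,
\begin{equation}\label{eq:probe}
|\tilde\delta(e)-\delta(e)|\le20\eps_r+40P(e)/\Lambda.
\end{equation}

Now let $e=(x,y,J)$ be a halving channel, so that $g(y)\le2g(x)$ by \eqref{eq:mart}. In the general class, $e$ is a probe of price at most $3g(x)$. In the load-dependent class, $P(k,c_k(z))\le g_k+g(z)$ for every task $k$ occurring in a profile $z$. The average of $g_{x_j}$ over $J$ is at most $g(x)/q\le3g(x)$. So the two prices in \eqref{eq:rebuild} sum to at most $9g(x)$ on average over $J$. In both classes, \eqref{eq:probe} yields
\begin{equation}\label{eq:halferr}
|\tilde\delta(e)-\delta(e)|\le360\,\sigma_r(x).
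\end{equation}

\emph{(iii) The exit rule is correct.} When $\tilde g$ is computed, \eqref{eq:nu} gives $|\tilde g_k-g_k|\le3\eps_r+4g_k/\Lambda$. Hence $\sigma_r/2\le\tilde\sigma\le2\sigma_r$. By \eqref{eq:halferr}, a channel that triggers the exit has $|\delta(e)|\ge80\,\tilde\sigma(x)$. It therefore implements Share.

If phase $r$ ends without an exit, then $|\tilde\delta(e)|\le1600\,\sigma_r(x)$ for all halving channels. This includes the case where nothing has been certified, since then $\tilde\delta=0$. By \eqref{eq:halferr}, Lemma~\ref{lem:halve} applies with $a=2000$. Thus, whenever phase $r$ begins,
\begin{equation}\label{eq:cost}
\Delta(z)\le2\Lambda\eps_r+\tfrac32\,g(z)\quad\text{for all profiles }z.
\end{equation}
For $r=1$ this is trivial.

\emph{(iv) Every block is cheap.} Consider a block on a probe tested in phase $r$, including any later use of the stored copy. Its precision is $\eps_r$. Each role follows $x$, follows $y$, or takes a default. By (i), applied to the participant with the worst parking task, the first two kinds contribute at most $10B$ to $g$. Defaults contribute at most $B$. So \eqref{eq:cost} gives $\Delta\le19\Lambda\eps_r$.

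On the exit channel, every profile played has $g\le3g(x)$. Hence $\Delta\le\frac92\Lambda\sigma_r(x)\le9\Lambda\tilde\sigma(x)$. The measurement blocks of Eliminate are covered by Proposition~\ref{prop:central}. Therefore \eqref{eq:account} holds with $A=19\Lambda$.

\emph{(v) There are few blocks.} The values of $1/q$ over all probes sum to $O(DL)$, and each probe uses $O(L^2)$ blocks per phase. Computing $\tilde g$ takes $O(KL^2)$ blocks per phase, with $1/q\le3$ in the general class and $1/q\le M$ in the load-dependent class. These contribute $O(DL^2)$. A phase of Eliminate contributes at most $DL$ for measurements and $O(DL^2)$ for Share, because the exit channel has $q\ge1/3$. There are at most $2L$ phases in all, so $\sum_{\text{blocks}}1/q=O(DL^4)$.

Now \eqref{eq:account} gives $S=O(DL^7)$ and the stated regret bound. The comparison of minimax regrets follows from the lower bound $\Omega(M\min\{T,\sqrt{DT}\})$ in the proof of Proposition~\ref{prop:central} and the trivial bound $R(T)\le MT$.
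\end{proof}

\section{Large Teams with Linear Payoffs}

Many large games have few parameters. Suppose, for example, that tasks are paths in a network with $E$ edges, that edge delays are unknown polynomials of degree $p$ in the load, and that an agent's payoff is one minus its normalized total delay. This is a linear game with $d\le E(p+1)+1$. A few probes suffice in such a game. The difficulty is that the right probes depend on $g$, which the agents know only approximately.

We use the following fact about experimental designs~\cite[Section~4]{LSW}. Every finite $\Psi\subset\mathbb R^d$ has a subset $\Psi_0$, its \emph{core}, of size at most $m_d=\tO(d)$ such that
\begin{equation}\label{eq:core}
\max_{\psi\in\Psi}|\langle v,\psi\rangle|\le\sqrt{2d}\,\max_{\psi\in\Psi_0}|\langle v,\psi\rangle|
\quad\text{for all }v\in\mathbb R^d.
\end{equation}
Assume without loss of generality that the features span $\mathbb R^d$. Let $\Theta$ be the set of parameters for which all mean payoffs lie in $[0,1]$. A superscript $\xi\in\Theta$ denotes a quantity computed under $\xi$ in place of the true $\theta$. Put
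\[
\kappa=6\sqrt d,\qquad\Lambda=800\,d^{3/2}L,\qquad\zeta=\frac{8\kappa}\Lambda,\qquad
\rho_r(\xi,\xi')=\max_x\Big|\ln\frac{\sigma_r^\xi(x)}{\sigma_r^{\xi'}(x)}\Big|.
\]
The set $\Theta$ lies in the unit ball of the norm $\max_{k,c}|\langle\cdot,\phi(k,c)\rangle|$. In that norm it has an $\eps_r$-net $\mathcal N_r\subset\Theta$ of size at most $(3/\eps_r)^d\le2^{dL}$. In the pseudometric $\rho_r$, every point of $\Theta$ is then within $2/\Lambda\le\zeta$ of $\mathcal N_r$. Distances below refer to $\rho_r$.

\paragraph{Search.}
Agent $i$ holds an estimate $\hat\theta_i\in\Theta$, initially arbitrary. Its default is a task maximizing $\nu_k^{\hat\theta_i}$. Phase $r$ repeats the following steps $L$ times.
\begin{enumerate}
\item Draw a public uniform order of $\mathcal N_r$ and a public uniform $j\in[dL]$. The \emph{center} of a point of $\Theta$ is the first net point within $10j\zeta$ of it. This is the random partition of~\cite{CKR}.
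\item Let $\xi$ be the center of $\hat\theta_i$. Take grade $3$ if all points within $4\zeta$ of $\hat\theta_i$ have center $\xi$. Failing that, take grade $2$ if all points within $2\zeta$ do. Otherwise take grade $1$.
\item With $\xi$ fixed, the quantities $\nu_k/\sigma_r^\xi(k^M)$ are known linear functions of $\theta$. List the pure channels of a core of this family. Also list a core of the family $\delta(e)/\sigma_r^\xi(x)$, indexed by the halving channels $e=(x,y,J)$.
\item Run $\mathrm{Test}(e,\sigma_r^\xi(x))$ on each listed channel $e=(x,y,J)$. Use $2m_d$ slots of $(2L+2)\lceil9L/\eps_r^2\rceil$ rounds, one per test, and choose the default in unused rounds.
\end{enumerate}
At the end of the phase, agent $i$ collects the readings $\alpha_i$ that it took during the phase on pure channels with grade at least $2$. It chooses $\hat\theta_i\in\Theta$ to match each of them to within its precision.

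\paragraph{Exit.}
As soon as a channel is certified, the team runs Eliminate and implements Share over that channel. In phase $r$ it measures $w$, with $J=[M]$, only on a core of the active profiles. It selects a common $\tilde\theta\in\Theta$ matching the shared values to within $2\eps_r$. It keeps the active profiles whose welfare under $\tilde\theta$ is within $2\kappa\eps_r$ of the best among them.

\begin{theorem}[Linear Games]\label{thm:linear}
For every linear symmetric game, this protocol sends no messages and has $R(T)/M=\tO(d^2\sqrt T)$.
\end{theorem}

\begin{proof}
We maintain the following invariant after search phase $r$:
\begin{equation}\label{eq:lininv}
|\nu_k^{\hat\theta_i}-\nu_k|\le\kappa\,\sigma_r(k^M)\quad\text{for all }i,k.
\end{equation}
It holds for $r=0$. Assume it for $r-1$. As $\kappa\le\Lambda$, the estimate of $\nu^\star$ errs by at most $\kappa\eps_{r-1}$. Therefore
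\[
|g_k^{\hat\theta_i}-g_k|\le2\kappa\,\sigma_{r-1}(k^M)\le4\kappa\,\sigma_r(k^M).
\]
It follows that $|\sigma_r^{\hat\theta_i}-\sigma_r|\le\zeta\sigma_r/2$, so $\rho_r(\hat\theta_i,\theta)\le\zeta$. It also follows that every default has $g_k\le\Lambda\eps_r$.

\emph{(i) Centers and grades.} Any two agents' estimates are within $2\zeta$ of each other. If one agent has grade at least $2$, all therefore have the same center and run the same tests. If one has grade $3$, all have grade at least $2$. So the grades are consistent. Every agent's center $\xi$ is within $11dL\zeta<\ln2$ of $\theta$, and hence
\begin{equation}\label{eq:two}
\sigma_r/2\le\sigma_r^\xi\le2\sigma_r.
\end{equation}

Let $n_j\ge1$ count the net points within $5(2j+1)\zeta$ of $\theta$, for $0\le j\le dL$. Suppose that, for the drawn $j$, the first of these points lies within $5(2j-1)\zeta$ of $\theta$. By the triangle inequality it is the center of every point within $5\zeta$ of $\theta$, so all grades are $3$. By the AM--GM inequality, this has probability
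\[
\frac1{dL}\sum_{j=1}^{dL}\frac{n_{j-1}}{n_j}\ge\Big(\frac{n_0}{n_{dL}}\Big)^{1/(dL)}\ge\frac12.
\]
We require of a good run that it happens at least once in each completed phase.

\emph{(ii) A phase without an exit.} Consider a repetition in which all grades are $3$, with common center $\xi$. The true parameter matches all collected readings, so $\hat\theta_i$ exists. On the core we have $|\nu_k^{\hat\theta_i}-\nu_k|\le2\sigma_r^\xi(k^M)$. Now \eqref{eq:core} and \eqref{eq:two} give \eqref{eq:lininv}, since $4\sqrt{2d}\le\kappa$.

By Lemma~\ref{lem:test}, each listed halving channel has $|\delta(e)|\le20\sigma_r^\xi(x)$. By \eqref{eq:core} and \eqref{eq:two}, every halving channel has $|\delta(e)|\le60\sqrt d\,\sigma_r(x)$. Lemma~\ref{lem:halve} applies, so \eqref{eq:cost} again holds whenever search phase $r$ begins.

\emph{(iii) Cost of the search.} Let $\eta_{i,t}\ge\eps_r$ be the precision of the test that agent $i$ runs in round $t$, or $\eps_r$ in an unused round. Its role is uniform. So the expected value of $g$ at its chosen task is at most $g(x)+g(y)\le3g(x)\le6\Lambda\eta_{i,t}$, by \eqref{eq:two}. The final bound also holds for a default. Let $\bar\Delta_t$ be the expectation of $\Delta(x^{(t)})$ given the state before the round's roles are drawn. Even when agents run different tests, \eqref{eq:cost} gives
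\[
\bar\Delta_t\le\frac{11\Lambda}M\sum_i\eta_{i,t},
\qquad\text{so}\qquad
\bar\Delta_t^2\le\frac{121\Lambda^2}M\sum_i\eta_{i,t}^2.
\]
For each agent, $\eta_{i,t}^2$ sums to $O(L^2)$ over a slot. There are $O(m_dL^2)$ slots, so the search contributes $O(\Lambda^2m_dL^4)$ to $\sum_t\bar\Delta_t^2$.

\emph{(iv) Cost after the exit.} A certified channel has nonzero signal, so it is a halving channel and has $q\ge1/3$. By \eqref{eq:cost} and \eqref{eq:two}, its blocks have $\Delta$ at most $11\Lambda$ times their precision. In phase $r$ of Eliminate, $w^{\tilde\theta}$ errs by at most $4\eps_r$ on the core, and hence by at most $\kappa\eps_r$ on all active profiles. Optimal profiles survive, and survivors have $\Delta\le4\kappa\eps_r\le\Lambda\eps_{r+1}$. There are $O(m_dL^3)$ blocks. As in \eqref{eq:account}, they also contribute $O(\Lambda^2m_dL^4)$.

Thus $\sum_t\bar\Delta_t^2=\tO(d^4)$ on good runs. Since $R(T)=M\,\E\sum_t\bar\Delta_t$, the Cauchy--Schwarz inequality completes the proof.
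\end{proof}

\section{Threshold Tasks under Censored Feedback}

In TAC-MAB~\cite{LR} there are $K>M$ tasks, and agents may idle. Task $k$ yields the team $v_kX_{k,t}\mathbf 1\{c_k\ge\tau_k\}$, where the $X_{k,t}$ are independent Bernoulli$(p_k)$ variables. The values $v_k$, which we normalize to lie in $(0,1]$, are known; $p_k$ and $\tau_k$ are not. If each agent sees its equal share of the yield, Theorem~\ref{thm:main} applies directly. The formal model of~\cite{LR} is weaker: an agent sees only the outcome of its task, so a redundant teammate is invisible.

The same alternative applies here. Either some useful task needs a coalition and so provides a channel, or agents need only avoid one another. For the second case we use a theorem of Bubeck, Budzinski and Sellke~\cite[Theorem~1.1]{BBS}. For $M\le K$ players with shared randomness and $K$ Bernoulli arms, it gives a strategy without communication whose expected regret against the best $M$ arms is $O(MK^{11/2}\sqrt{T\log T})$. With probability at least $1-1/T$, no two players ever choose the same arm in the same round.

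\begin{theorem}[Silent TAC-MAB Regret]\label{thm:tac}
Suppose agents observe only the outcomes of their own tasks. A silent team that knows no lower bound on the $p_k$ can achieve $R(T)=\tO(MK^{11/2}\sqrt T)$ on every TAC-MAB instance.
\end{theorem}

\begin{proof}
A \emph{trial} places a fixed coalition on one task for $n=\lceil\sqrt T\rceil$ rounds while the others idle. It costs at most $Mn$.

\emph{(i) Learning the thresholds.} Run a full-team trial on each task, and call the task \emph{visible} if it succeeds at least $6L$ times. All agents see the same outcomes, so they obtain the same visible set. By Chernoff bounds, the following statements hold except with probability $O(T2^{-L})$, which costs $O(1)$ regret. Visible tasks have $p_k\ge L/n$. Invisible tasks with $\tau_k\le M$ have $p_k\le12L/n$. Every later trial that meets the threshold of a visible task contains a success.

For each visible task, each size in $[M]$ and each agent, run a trial with a coalition of that size containing that agent. After these at most $KM^2$ trials, every agent knows the thresholds of all visible tasks.

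\emph{(ii) Some visible task has $\tau_k\ge2$.} Agent $1$ can send a bit to agent $i$ in one trial. A fixed set of $\tau_k-1$ agents, containing $i$ but not agent $1$, chooses task $k$. Agent $1$ joins exactly when the bit is $1$.

The team runs Eliminate on the load-dependent game of equal shares. The plan is common, so agent $1$ knows its coalition size and can compute its share. It implements Share by sending each reading, rounded to a multiple of $\eps_r$, to every other agent. This takes $\tO(KM^2)$ trials in all. The regret is $\tO(KM^3\sqrt T)$, which is within the claimed bound because $K>M$.

\emph{(iii) All visible tasks have $\tau_k=1$.} Put $\mu'_k=p_kv_k\mathbf 1\{\tau_k=1\}$. The best allocation earns at most $12ML/n$ more per round than the $M$ largest $\mu'_k$ together. Run the strategy of~\cite{BBS}, giving it the success indicator multiplied by an independent Bernoulli$(v_k)$ draw. Until two agents meet, this run coincides with a run on Bernoulli arms with means $\mu'_k$. The event that they ever meet changes the expected regret by $O(M)$. This stage therefore costs $O(MK^{11/2}\sqrt{T\log T}+ML\sqrt T)$.
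\end{proof}

\paragraph{Limitations.}
Symmetry cannot simply be dropped. Take two agents and two tasks. Let agent $1$ always receive zero, and let agent $2$ receive one exactly when both choose an unknown task $k^\star$. The behavior of a silent agent $1$ does not depend on $k^\star$, so one choice of $k^\star$ forces regret at least $T/2$. A coordinator loses at most $1$.

The optimality in Theorem~\ref{thm:main} is minimax over each class, and the lower bounds use outcomes shared among agents. A coordinator may retain an advantage on narrower classes or under independent noise. Theorem~\ref{thm:linear} is a factor $d$ above the $d\sqrt T$ rate of centralized linear bandits~\cite{DHK}. We do not claim that Theorem~\ref{thm:tac} is tight in $K$ or $M$. All the protocols use IDs, a shared seed and stationary means, and we have not optimized their constants or their computation.

\section{Related Work}

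\paragraph{Censored Feedback and Resource Allocation.}
Verma et al.~\cite{Ve} study a single learner that divides a resource among arms with unknown thresholds. Ledford and Regli~\cite{LR} introduce the coalition version. They give a logarithmic centralized bound under a known minimum success probability, and a decentralized protocol with $O(KM)$ structural synchronizations plus a periodic heartbeat. That protocol has no regret bound.

\paragraph{Multi-Player Bandits.}
Signaling by deliberate collisions is developed by Boursier and Perchet~\cite{BP} and, without collision sensing, by Huang et al.~\cite{HCT}. The closest precursor of our search stage is the work of Pacchiano et al.~\cite{PBJ}, who allow an unknown collision reward. They balance the cost of a collision against its strength as a signal, and they arrange for receivers to listen before a sender speaks. We use both ideas. Gan~\cite{Gan} obtains $\tO(M^{3/2}\sqrt{KT})$ regret, up to logarithms in $K$, for adversarial rewards without shared randomness, when collisions pay zero. Other works treat particular load responses, such as finite capacities~\cite{WXL} or time sharing among heterogeneous agents~\cite{BLK}. In each of these models the form of the interaction is known in advance.

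\paragraph{Payoff-Based Learning in Games.}
Marden et al.~\cite{MYP} show that welfare maximizers are stochastically stable under a rule that uses only an agent's own payoffs. Their result allows asymmetric games, but it is asymptotic and assumes interdependence. Kiremitci et al.~\cite{KDS} obtain logarithmic welfare regret using explicit one-bit signals. We use no signals and replace interdependence by symmetry.

\paragraph{Agreement from Shared Randomness.}
Common-coin consensus is due to Rabin~\cite{Ra}. Shared random rounding of estimates is a basic tool of replicable learning~\cite{ILPS}, and has been applied to multi-player bandits~\cite{PZC}. Rounding alone leaves a chance of disagreement, which a coalition may then pay for in every round. Voting through payoffs drives this chance down exponentially in the number of iterations.

\paragraph{Our Contributions.}
To our knowledge, Theorem~\ref{thm:main} is the first $\sqrt T$ welfare guarantee without communication that covers all symmetric games, and it also has the optimal dependence on the number of agents and tasks. Its main new ingredients are a vote in which all agents estimate the same statistic of an arbitrary game (Lemma~\ref{lem:vote}), and a halving argument that turns the absence of a strong channel into a guarantee for independent play (Lemma~\ref{lem:halve}).

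\section{Conclusion}

For interchangeable agents, the interactions that make miscoordination costly also supply the means to avoid it. A team can find these interactions, agree that it has found them, and use them in place of a coordinator, at only a polylogarithmic cost in minimax regret. It remains open whether the same rates are possible without a shared seed, and whether silent teams can reach $\tO(d\sqrt T)$ regret per agent in linear games.

\begin{thebibliography}{99}\small
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem{BP} E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{BLK} T. Boyarski, A. Leshem and V. Krishnamurthy. Distributed learning in congested environments with partial information. arXiv:2103.15901, 2021.
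\bibitem{BBS} S. Bubeck, T. Budzinski and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions. \emph{COLT}, 2021. arXiv:2011.03896.
\bibitem{CKR} G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM J. Comput.}, 34(2), 2005.
\bibitem{DHK} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem{EMM} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem{Fr} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3(1), 1975.
\bibitem{Gan} C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
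\bibitem{HCT} W. Huang, R. Combes and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. \emph{COLT}, 2022.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem{KDS} S. T. Kiremitci, A. S. Donmez and M. O. Sayin. Achieving Pareto optimality in games via single-bit feedback. arXiv:2509.25921, 2025.
\bibitem{LSW} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020. arXiv:1911.07676.
\bibitem{LR} M. Ledford and W. Regli. Cost of structural learning under censored feedback: A threshold-bandit approach. arXiv:2605.27076, 2026.
\bibitem{MYP} J. Marden, H. P. Young and L. Pao. Achieving Pareto optimality through distributed learning. \emph{SIAM J. Control Optim.}, 52(5), 2014.
\bibitem{PBJ} A. Pacchiano, P. Bartlett and M. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. \emph{ALT}, 2023.
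\bibitem{PZC} R. Parada, C. Zhao and W. Chang. Coordinating the unknown Lipschitz constant in multiplayer bandits. arXiv:2608.10526, 2026.
\bibitem{Ra} M. Rabin. Randomized Byzantine generals. \emph{FOCS}, 1983.
\bibitem{Ve} A. Verma, M. Hanawal, A. Rajkumar and R. Sankaran. Censored semi-bandits: A framework for resource allocation with censored feedback. \emph{NeurIPS}, 2019.
\bibitem{WXL} X. Wang, H. Xie and J. C. S. Lui. Multi-player multi-armed bandits with finite shareable resources arms: Learning algorithms and applications. \emph{IJCAI}, 2022.
\end{thebibliography}

\end{document}
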